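\documentclass[draftclsnofoot,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\allowdisplaybreaks

\begin{document}
\title{Interference Channels with State Known at Both Transmitters: Capacity Results and an Equivalence with the Kakeya Maximal Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-user interference channels whose i.i.d.\ state is known non-causally to both transmitters and to neither receiver. We first find the capacity region of a class of one-sided modulo-additive channels. We then take the state to be the fading of a multi-antenna channel with square direct links. Over finite fields we find the capacity region, within a gap independent of the field size, in three cases: static direct links with one-sided interference, static direct links with rank-one cross links, and full-rank fading on all links. For the real Gaussian channel with rank-one cross links, the corresponding polygon is the degrees-of-freedom region if and only if the Kakeya maximal conjecture holds in the dimensions of the two receivers. In particular, for an $N\times N$ link and a single-antenna link under i.i.d.\ Gaussian fading, time division is optimal in degrees of freedom if and only if the conjecture holds in $\R^N$. In the three cases, the Gaussian region is determined unconditionally when every nonzero cross link has rank at least half the dimension of its receiver.
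\end{abstract}

\section{Introduction}\label{sec_intro}
The capacity region of the two-user interference channel (IC) is unknown in general. The Han-Kobayashi inner bound~\cite{hk} is tight for injective deterministic channels~\cite{egc} and for a class of one-sided channels~\cite{lg}, and it is within one bit of capacity for the scalar Gaussian IC~\cite{etw}. With multiple antennas, the degrees of freedom (DoF) are known when all nodes know the channel matrices~\cite{jf}. Under isotropic fading they are also known when only the receivers know them~\cite{hjsv,zg}.

The opposite pattern of knowledge, in which only the transmitter knows the state, was solved for a single link by Gel'fand and Pinsker~\cite{gp} and by Costa~\cite{costa}. Zhang, Jiang, and Cui~\cite{zjc} carried it over to the discrete memoryless (DM) IC. They derived two inner bounds for a state known at both transmitters, and later treated the Gaussian case~\cite{zjc2}. The capacity results that we know of for this model concern an additive Gaussian state, in regimes where it can be cancelled completely~\cite{dls,sdls}. The closest DM result is due to Kolte, \"Ozg\"ur, and Permuter~\cite{kop}, who solved a deterministic one-sided IC in which only the interfering transmitter knows the state.

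This paper gives matching inner and outer bounds for channels in which the state cannot be cancelled. The main example is a state that consists of the channel gains. Suppose that the cross link has rank one, and fix the message of user $1$. As the message of user $2$ varies, the output at receiver $1$ moves along a line. The state fixes the direction of this line, and transmitter $1$, which knows the state, chooses its position. Receiver $1$ knows neither. Each of its decoding sets must therefore contain many points of a line in almost every direction, which makes it a set of Kakeya type. We show that this observation governs the rate region:
\begin{enumerate}
\item Theorem~\ref{thm_1} gives the exact capacity region of a class of one-sided modulo-additive DM channels. The optimal scheme uses a description of the state that is shared by the two encoders.
\item Theorem~\ref{thm_2} gives the capacity region, within a constant gap, of three families of finite-field fading channels. Two of the families have interference in both directions.
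\item Theorem~\ref{thm_3} expresses the weighted sum DoF of the real one-sided Gaussian channel with static direct links exactly through Kakeya maximal exponents.
\item Theorem~\ref{thm_4} shows that, with two rank-one cross links, the finite-field answer holds for the real Gaussian channel if and only if the Kakeya maximal conjecture holds in the receivers' dimensions. It also settles the three families unconditionally when the cross links have large enough rank.
\end{enumerate}
A general solution of the problem posed in~\cite{zjc} would thus decide the Kakeya maximal conjecture, if it could be evaluated at high SNR for Gaussian fading. To our knowledge this connection is new.

Several ingredients come from earlier work. Informed transmitters describe the state jointly in the scheme of Lapidoth and Steinberg~\cite{ls}. Our auxiliary variable is the one of~\cite{gp}; see~\cite{lw} for a related semideterministic converse. The passage from norm inequalities to entropy inequalities is as in~\cite{cc}. The finite-field converse rests on the theorem of Ellenberg, Oberlin, and Tao~\cite{eot}, which builds on Dvir's polynomial method~\cite{dvir}. Kakeya bounds are used as entropy bounds in~\cite{dw,ddl}, and our induction on the rank follows the idea of~\cite{ddl}.

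Section~\ref{sec_2} defines the channels. Section~\ref{sec_3} treats the DM case and Section~\ref{sec_4} the Gaussian case. Section~\ref{sec_5} concludes.

\section{Channel Model}\label{sec_2}
\subsection{Notations}
Logarithms are to base $2$, and $x^+=\max(x,0)$. Time is indexed by $t$, with $S^n=(S_1,\dots,S_n)$ and $S_{t+1}^n=(S_{t+1},\dots,S_n)$. For a vector, $|x|$ is the Euclidean norm and $\lfloor x\rfloor$ is taken in each coordinate. The user indices satisfy $\{i,j\}=\{1,2\}$.

\subsection{Discrete Memoryless Case}
The channel is a memoryless law $p(y_1,y_2|x_1,x_2,s)$ driven by an i.i.d.\ state. The messages $W_1,W_2$ are uniform with rates $R_1,R_2$, and they are independent of each other and of $S^n$. Encoder $i$ maps $(W_i,S^n)$ to $X_i^n$. Decoder $i$ estimates $W_i$ from $Y_i^n$ alone.

\begin{Definition}
A pair $(R_1,R_2)$ is achievable if the average error probability can be made to vanish as $n\to\infty$. The capacity region is the closure of the set of achievable pairs.
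\end{Definition}

We call the channel \emph{one-sided modulo-additive} if $X_1$ and $Y_1$ take values in a finite abelian group $G$ and
\begin{equation}\label{eq_z}
Y_2=g(X_2,S),\qquad Y_1=X_1+J,\qquad J\sim p(\cdot\,|Y_2,S).
\end{equation}
The function $g$ and the conditional law of $J$, which models interference and noise, are arbitrary.

\subsection{Linear Channels with Fading as the State}
Let $X_i$ and $Y_i$ be vectors of dimension $N_i$, and let
\[
Y_i=\bH_{ii}X_i+\bH_{ij}X_j+Z_i .
\]
The state is the whole $(N_1+N_2)\times(N_1+N_2)$ matrix $\bH$, drawn independently in each time slot.

In the \emph{finite-field channel}, all entries lie in $\F_q$, $Z_i=0$, and a random matrix is uniform over the matrices of full rank. In the \emph{Gaussian channel}, all entries are real, $Z_i\sim\mathcal N(0,\mathbf I)$, a random matrix has i.i.d.\ $\mathcal N(0,1)$ entries, and $\frac1n\sum_t\E|X_{it}|^2\le P$. For each of them we consider two models.
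\begin{itemize}
\item \emph{Model A (static direct links).} Here $\bH_{ii}=\mathbf I$ and $\bH_{ij}=[\bA_i\ \ 0]$, where $\bA_1,\bA_2$ are independent random matrices. The size of $\bA_i$ is $N_i\times r_i$, with $0\le r_i\le\min(N_1,N_2)$. Thus the first $r_i$ inputs of transmitter $j$ leak into receiver $i$.
\item \emph{Model B (all links fade).} The four blocks are independent random matrices. We label the users so that $N_1\ge N_2$, and put $r_1=r_2=N_2$.
\end{itemize}
In both models, the range of $\bH_{ij}$ is a uniformly distributed $r_i$-dimensional subspace.

\begin{Definition}
For the Gaussian channel put $L=\frac12\log P$, and let
\[
D(\mu_1,\mu_2)=\limsup_{P\to\infty}\ \max\frac{\mu_1R_1+\mu_2R_2}{L},
\]
where the maximum is over the capacity region. The DoF region $\mathcal D$ is the set of $(d_1,d_2)\ge0$ with $\mu_1d_1+\mu_2d_2\le D(\mu_1,\mu_2)$ for all $\mu_1,\mu_2\ge0$.
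\end{Definition}

The results are stated in terms of the polygon
\[
\mathcal P=\Big\{(d_1,d_2)\ge0:\ \ \frac{r_1}{N_1}d_1+d_2\le N_2,\quad d_1+\frac{r_2}{N_2}d_2\le N_1\Big\}
\]
and the following three cases:
\begin{enumerate}[(i)]
\item Model A with $r_1\ge1$ and $r_2=0$;
\item Model A with $r_1=r_2=1$;
\item Model B, where $\mathcal P$ is the time-division triangle $d_1/N_1+d_2/N_2\le1$.
\end{enumerate}

\section{Capacity Regions for DM Interference Channels with State Information}\label{sec_3}
All of our converses start from the following identity.

\begin{Lemma}\label{lem_1}
Let $T^n$ be discrete with finite entropy, and put $U_t=(W_1,T^{t-1},S_{t+1}^n)$. Then
\[
H(T^n|W_1)=\sum_{t=1}^n\big[H(T_t|U_t)+I(U_t;S_t)\big].
\]
\end{Lemma}
\begin{proof}
By the chain rule,
\[
H(T^n|W_1)-\sum_tH(T_t|U_t)=\sum_tI(T_t;S_{t+1}^n|W_1,T^{t-1}).
\]
By the Csisz\'ar sum identity~\cite{egk}, the right side equals $\sum_tI(T^{t-1};S_t|W_1,S_{t+1}^n)$. Since $S_t$ is independent of $(W_1,S_{t+1}^n)$, the $t$th term of this sum is $I(U_t;S_t)$.
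\end{proof}
We also write $V_t=(W_1,T^{t-1},S^n)$. This variable determines $U_t$, $S_t$, and $X_{1t}$.

\subsection{One-Sided Modulo-Additive Channels}
\begin{Theorem}\label{thm_1}
The capacity region of the channel \eqref{eq_z} is the set of non-negative pairs with
\begin{align}
R_1&\le\log|G|-H(T|U)-I(U;S),\label{eq_t1a}\\
R_2&\le H(Y_2|U,S),\label{eq_t1b}
\end{align}
for some $p(u|s)p(x_2|u,s)$ and some map $\phi:\mathcal U\times\mathcal S\to G$. Here $T=\phi(U,S)+J$, and $|\mathcal U|\le|\mathcal S|+2$ suffices.
\end{Theorem}
\begin{proof}
We use the typicality lemmas of~\cite{egk}. Below, $\epsilon>0$ is arbitrary and the typicality parameters are small enough.

Codebook generation: Draw $2^{n(I(U;S)+\epsilon)}$ sequences $u^n$ i.i.d.\ from $p(u)$. Assign each $y_2^n$ to a uniformly random bin in $\{1,\dots,2^{nR_2}\}$. Draw $2^{nR_1}$ words $c(w_1)$ independently and uniformly from $G^n$.

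Encoding: Both encoders select the first $u^n$ that is jointly typical with $s^n$. Encoder $2$ selects a $y_2^n$ in bin $w_2$ that is jointly typical with $(u^n,s^n)$, and sends an input that produces it. Encoder $1$ sends $x_{1t}=c_t(w_1)+\phi(u_t,s_t)$.

Decoding: Decoder $2$ outputs the bin of $y_2^n$. Let $\mathcal T\subset G^n$ be the set of sequences that are jointly typical, for the law of $(U,T)$, with some $u^n$ in the codebook. Decoder $1$ looks for the unique $w_1$ with $y_1^n-c(w_1)\in\mathcal T$.

Analysis of probability of error: The first selection succeeds with high probability by the covering lemma, and so does the second if $R_2<H(Y_2|U,S)-\epsilon$. The conditional typicality lemma then gives $Y_1^n-c(W_1)\in\mathcal T$ with high probability. A wrong word passes the test with probability $|\mathcal T|/|G|^n$, and $|\mathcal T|\le2^{n(I(U;S)+H(T|U)+2\epsilon)}$. This proves achievability.

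Converse: Let $\mathcal K\subset\R^2$ be the set of pairs formed by the right sides of \eqref{eq_t1a} and \eqref{eq_t1b}. These two quantities and $p(s)$ are averages over $u$. Hence $\mathcal K$ is convex, and Carath\'eodory's theorem gives the cardinality bound and compactness. It is therefore enough to show that $\mu_1R_1+\mu_2R_2\le\max_{k\in\mathcal K}(\mu_1k_1+\mu_2k_2)$ for all $\mu_1,\mu_2\ge0$.

Take $T^n=Y_1^n$. Fano's inequality and Lemma~\ref{lem_1} give
\begin{align*}
nR_1&\le\sum_t\big[\log|G|-H(Y_{1t}|U_t)-I(U_t;S_t)\big]+o(n),\\
nR_2&\le\sum_tH(Y_{2t}|W_1,S^n,Y_2^{t-1})+o(n)\le\sum_tH(Y_{2t}|V_t)+o(n).
\end{align*}
The last step uses the Markov chain $Y_1^{t-1}-(W_1,S^n,Y_2^{t-1})-Y_{2t}$.

It remains to remove $V_t$. Fix $t$, and let $P_u$ be the law of $Y_{1t}$ given $U_t=u$. For each $(u,s)$, among the values $v$ of $V_t$ that have positive probability together with $(u,s)$, choose one that maximizes
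\[
\mu_2H(Y_{2t}|V_t=v)+\mu_1\E[\log P_u(Y_{1t})\,|\,V_t=v].
\]
Let $\phi(u,s)$ be the value of $X_{1t}$ under this $v$, and let $p(x_2|u,s)$ be the law of $X_{2t}$ under it. Give $(U,S)$ the law of $(U_t,S_t)$. Since $H(T|U)\le-\E\log P_U(T)$, and since a maximum is at least an average,
\[
\mu_2H(Y_2|U,S)-\mu_1H(T|U)\ge\mu_2H(Y_{2t}|V_t)-\mu_1H(Y_{1t}|U_t).
\]
Also $I(U;S)=I(U_t;S_t)$. Summing over $t$ completes the proof.
\end{proof}

\begin{Remark}
In both regions of~\cite{zjc}, the auxiliary variables of the two encoders are independent given the state and a time-sharing variable, and the latter is independent of the state. In Theorem~\ref{thm_1}, the encoders share a codeword that is correlated with the state.
\end{Remark}

\subsection{Finite-Field Channels}
\begin{Theorem}\label{thm_2}
There is a constant $c$, depending only on $N_1$ and $N_2$, such that the following holds for every prime power $q$. In both models, every achievable pair satisfies
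\begin{equation}\label{eq_ff}
\frac{r_1}{N_1}R_1+R_2\le N_2\log q+c,\qquad R_1+\frac{r_2}{N_2}R_2\le N_1\log q+c .
\end{equation}
In cases (i)--(iii), the pair $\big((d_1\log q-c)^+,(d_2\log q-c)^+\big)$ is achievable for every $(d_1,d_2)\in\mathcal P$.
\end{Theorem}

The converse needs two lemmas. The first turns a maximal inequality into an entropy inequality. Suppose that each state $s$ specifies a family $\mathcal B(s)$ of subsets of a countable set. For $f\ge0$ write
\[
f^*(s)=\sup_{B\in\mathcal B(s)}\sum_{y\in B}f(y).
\]

\begin{Lemma}\label{lem_2}
Let $p\ge1$ and let $w$ be a weight with $0<w\le1$. Suppose that $\E[(wf)^*(S)^p]\le C\sum_yf(y)^p$ for all $f\ge0$. Let $H(T)<\infty$, and let $V$ determine $U$, $S$, and a set of $\mathcal B(S)$ that contains $T$. Then
\[
pH(T|V)\le H(T|U)+I(U;S)+\log C-p\,\E\log w(T).
\]
\end{Lemma}
\begin{proof}
Fix $u$ and take $f(y)=\Pr(T=y|U=u)^{1/p}$, so that $\sum_yf(y)^p=1$. For each $v$ compatible with $(u,s)$, Jensen's inequality gives
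\[
H(T|V=v)+\E[\log(wf)(T)\,|\,V=v]\le\log(wf)^*(s).
\]
Multiply by $p$ and average given $U=u$. The left side becomes
\[
pH(T|V,U=u)-H(T|U=u)+p\,\E[\log w(T)|U=u].
\]
By the Donsker-Varadhan inequality, the right side is at most $D_{\rm KL}(P_{S|U=u}\|P_S)+\log\E[(wf)^*(S)^p]$. Now average over $u$.
\end{proof}

We use the following theorem of Ellenberg, Oberlin, and Tao~\cite{eot}. For $f:\F_q^N\to[0,\infty)$, let $f^*(\omega)$ be the largest sum of $f$ over a line with direction $\omega$. Then, for uniform $\omega$,
\begin{equation}\label{eq_eot}
\E[f^*(\omega)^N]\le C_N\sum_yf(y)^N,
\end{equation}
where $C_N$ does not depend on $q$. Put $c_N=\max_{m\le N}\log C_m$.

\begin{Lemma}\label{lem_3}
Let $\Omega$ be a uniform $r$-dimensional subspace of $\F_q^N$, with $1\le r\le N$, and let $T\in\F_q^N$. If $V$ determines $U$, $\Omega$, and the coset $T+\Omega$, then
\[
\frac NrH(T|V)\le H(T|U)+I(U;\Omega)+c_N .
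\]
\end{Lemma}
\begin{proof}
For $r=1$, combine \eqref{eq_eot} with Lemma~\ref{lem_2}, taking $w=1$.

Let $r\ge2$, and denote the right side by $\Lambda$. Draw a uniform one-dimensional subspace $\omega\subset\Omega$, independently of $(T,V)$ given $\Omega$. Then $I(U;\omega)+I(U;\Omega|\omega)=I(U;\Omega)$. Put $T'=T+\omega\in\F_q^N/\omega$ and $x=H(T|U,\omega,T')$. The case $r=1$, with $(U,\omega,T')$ in place of $V$, gives $Nx\le\Lambda$.

Given $\omega$, the subspace $\Omega/\omega$ is uniform in the quotient. By induction,
\[
\frac{N-1}{r-1}H(T'|V,\omega)\le H(T'|U,\omega)+I(U;\Omega|\omega)+c_{N-1}\le\Lambda-x,
\]
where we used $H(T'|U,\omega)=H(T|U,\omega)-x$. Therefore
\[
H(T|V)\le H(T'|V,\omega)+x\le\frac{r-1}{N-1}\Lambda+\frac{N-r}{N-1}\cdot\frac\Lambda N=\frac rN\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_2}]
Converse: The first bound in \eqref{eq_ff} is trivial if $r_1=0$. Otherwise take $T^n=Y_1^n$. Given $V_t$, the output $Y_{1t}$ lies in a known coset of the range of $\bH_{12}$. Lemmas~\ref{lem_1} and~\ref{lem_3} give
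\[
\frac{N_1}{r_1}H(Y_1^n|W_1,S^n)\le H(Y_1^n|W_1)+nc_{N_1}.
\]
The kernel of $\bH_{12}$ has dimension $N_2-r_1$. So, by Fano's inequality,
\begin{align*}
nR_1&\le nN_1\log q-H(Y_1^n|W_1)+o(n),\\
nR_2&\le H(X_2^n|W_1,S^n)+o(n)\le H(Y_1^n|W_1,S^n)+n(N_2-r_1)\log q+o(n).
\end{align*}
These three inequalities yield the first bound. The second follows in the same way with the users exchanged.

Achievability: It suffices to treat the vertices of $\mathcal P$. A user that transmits alone inverts its direct link, which gives $(N_1,0)$ and $(0,N_2)$. In case (i), the remaining vertex $(N_1,N_2-r_1)$ is obtained by silencing the leaking inputs. In case (iii), and in case (ii) with $\min(N_1,N_2)=1$, there is no other nonzero vertex. What remains is case (ii) with $N_1,N_2\ge2$, and the vertex
\begin{equation}\label{eq_vertex}
d_i=N_i-1+\alpha_i,\qquad\alpha_i=\frac{N_i-1}{N_1N_2-1}.
\end{equation}

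Encoding and decoding: Write $a_{ik}$ for the entries of the column $\bA_i$. A \emph{header} is a function of the state sequence, so both transmitters know it. We use three modes.
\begin{itemize}
\item \emph{Mode 0} carries a header symbol $v_i$ and a vector $x_i$ of $N_i-1$ data symbols to each receiver $i$. The transmitters jointly send $\bH^{-1}\big((v_1,0),(v_2,0)\big)$, and transmitter $i$ adds $(0,x_i)$, which does not leak. Then $Y_i=(v_i,x_i)$. This requires $\det\bH=1-a_{11}a_{21}\ne0$.
\item \emph{Mode 2} carries $N_2$ data symbols to receiver $2$ and $N_1-1$ data symbols to receiver $1$. It consumes the $N_1-1$ header symbols $b_k=a_{1k}/a_{11}$, $k\ge2$, at receiver $1$. The map $\Pi_by=(y_k-b_ky_1)_{k\ge2}$ annihilates $\bA_1$. With $X_1=(0,x_1)$ we get $Y_2=X_2$ and $\Pi_bY_1=x_1$. This requires $a_{11}\ne0$.
\item \emph{Mode 1} is Mode 2 with the users exchanged.
\end{itemize}
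A requirement fails with probability at most $2/q$, and in that event both transmitters send zero. Use Modes $1$ and $2$ in fractions $\alpha_1$ and $\alpha_2$ of the slots. Mode $0$ then has the fraction
\[
1-\alpha_1-\alpha_2=(N_1-1)\alpha_2=(N_2-1)\alpha_1 .
\]
So each receiver gets as many header symbols as it consumes, and the data symbols add up to \eqref{eq_vertex}.

Analysis of probability of error: Protect each data or header stream of each mode by its own random code with i.i.d.\ uniform symbols. Averaged over the other codes, each stream sees a memoryless channel. If its alphabet has size $Q$ and its symbol error probability is $\eta$, then by Fano's inequality its mutual information is at least
\begin{equation}\label{eq_fano}
(1-\eta)\log Q-1 .
\end{equation}
A header is independent of the codes and of the states of the slots that carry it, so the random coding bound applies to it too. Each receiver decodes its header first. Since $\eta\le2/q$, every stream loses $O(1)$ bits per slot. The shortfall in header rate leaves a fraction $O(1/\log q)$ of the slots of Modes $1$ and $2$ undescribed. Discarding them costs a further $O(1)$ bits.
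\end{proof}

\section{Degrees of Freedom of the Gaussian Interference Channel with State Information}\label{sec_4}
\subsection{Kakeya Exponents}
Let $\Omega$ be a uniform $r$-dimensional subspace of $\R^N$. For $f:\Z^N\to[0,\infty)$ put
\[
f^*(\Omega)=\sup_{x\in\R^N}\ \sum_{y:\ \mathrm{dist}(y,\,x+\Omega)\le\sqrt N}f(y).
\]
\begin{Definition}
For $p\ge1$, let $C(M)$ be the least constant with $\E[f^*(\Omega)^p]\le C(M)\sum_yf(y)^p$ for all $f\ge0$ supported in $[-M,M]^N$. The Kakeya exponent is
\[
\kappa_{N,r}(p)=\limsup_{M\to\infty}\frac{\log C(M)}{\log M}\in[0,\infty).
\]
\end{Definition}

For $F$ on $\R^N$, let $F_\delta^*(\omega)$ be the supremum of the averages of $|F|$ over tubes of length $1$, radius $\delta$, and direction $\omega$. Consider the estimate
\begin{equation}\label{eq_kmc}
\|F_\delta^*\|_{L^p(\mathbb S^{N-1})}\le C_\epsilon\,\delta^{1-N/p-\epsilon}\|F\|_{L^p(\R^N)}\quad\text{for all }\epsilon>0,\ 0<\delta<1.
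\end{equation}
The \emph{Kakeya maximal conjecture} in $\R^N$ is \eqref{eq_kmc} with $p=N$. It is trivial for $N=1$ and was proved for $N=2$ by C\'ordoba~\cite{cordoba}. To our knowledge it is open in general dimension. It implies the Kakeya set conjecture, which Wang and Zahl proved in $\R^3$~\cite{wz}.

By the usual discretization with $\delta=1/M$, estimate \eqref{eq_kmc} is equivalent to $\kappa_{N,1}(p)=0$. In one direction, put $F(x)=f(\lfloor Mx\rfloor)$. Then $\|F\|_p^p=\delta^N\sum f^p$. The cubes counted in $f^*$ are covered by $O(1)$ parallel tubes, so $\delta f^*=O(F_\delta^*)$. In the other direction, a tube meets $O(1)$ unit cubes, so it suffices to treat $F$ supported in one of them. Let $f(y)$ be the average of $|F|$ on $\delta(y+[0,1)^N)$. Then $\delta^N\sum f^p\le\|F\|_p^p$ and $F_\delta^*=O(\delta f^*)$.

\subsection{Inner and Outer Bounds}
\begin{Theorem}\label{thm_3}
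Consider the Gaussian channel with $r_1\ge1$, and write $\kappa(p)=\kappa_{N_1,r_1}(p)$.
\begin{enumerate}[(a)]
\item In both models, $D(1,p)\le N_1+p(N_2-r_1)+\kappa(p)$ for every $p\ge1$. The same bound holds with the users exchanged if $r_2\ge1$.
\item In cases (i)--(iii), $\mathcal P\subseteq\mathcal D$.
\item In case (i), the bound in (a) is an equality for every $p\ge1$.
\item If $r_1=r_2=1$ and $N_1\ge2$, then in both models $D(1,N_1)\ge N_1N_2+\kappa(N_1)/3$.
\end{enumerate}
\end{Theorem}

Parts (c) and (d) turn a function with a large maximal function into a code. The first step is a standard argument by pigeonholing and random rotations.

\begin{Lemma}\label{lem_4}
Let $\kappa=\kappa_{N,r}(p)$ and $\epsilon>0$. For arbitrarily large $M$ there are an integer $k\ge1$ and a finite set $E\subset\{x:|x|\le\sqrt NM\}$ with $k^p\ge M^{\kappa-\epsilon}|E|$ and the following property. With probability at least $1-1/M$, some translate of $\Omega$ passes within $\sqrt N$ of $k$ points of $E$ whose mutual distances are at least $1$.
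\end{Lemma}
\begin{proof}
For arbitrarily large $M$, there is an $f$ supported in $[-M,M]^N$ with $\max f=1$ and $\E[(f^*)^p]\ge M^{\kappa-\epsilon/4}\sum f^p$. Let $E_m=\{2^{-m-1}<f\le2^{-m}\}$. Choose $m_0=O(\log M)$ so that the levels $m>m_0$ have total mass at most $1/2$. Since $f^*\ge1$,
\[
f^*\le2\sum_{m\le m_0}2^{-m}\mathbf 1_{E_m}^* .
\]
We also have $\sum f^p\ge2^{-(m+1)p}|E_m|$. By Minkowski's inequality, some nonempty level $E'$ satisfies $\E[(\mathbf 1_{E'}^*)^p]\ge M^{\kappa-\epsilon/2}|E'|$.

The values of $\mathbf 1_{E'}^*$ fall into $O(\log M)$ dyadic ranges. So for some $k$, the probability $\sigma=\Pr(\mathbf 1_{E'}^*\ge k)$ satisfies $\sigma k^p\ge M^{\kappa-3\epsilon/4}|E'|$. Let $E$ be the union of $\lceil\sigma^{-1}\ln M\rceil$ independent uniform rotations of $E'$. A fixed $\Omega$ is served by none of them with probability at most $1/M$. Hence some choice of the rotations has the stated property.
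\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_3}]
\emph{Part (a).} The $O(\cdot)$ terms in this part are uniform in $n$ and in $P\ge2$. Put $T_t=\lfloor\bH_{11}X_{1t}+\bH_{12}X_{2t}\rfloor$, with the matrices of slot $t$. By Cauchy-Schwarz, $\frac1n\sum_t\E|T_t|=O(\sqrt P)$. The maximum-entropy bound under a first-moment constraint and Jensen's inequality give
\begin{equation}\label{eq_mom}
H(T^n)\le nN_1L+O(n),\qquad\sum_t\E\log(1+|T_t|)\le nL+O(n).
\end{equation}
We have $I(W_1;Y_1^n|T^n)\le h(Y_1^n-T^n)-h(Z_1^n)=O(n)$. So, for large $n$, Fano's inequality gives
\begin{equation}\label{eq_g1}
nR_1\le nN_1L-H(T^n|W_1)+O(n).
\end{equation}

Next, $(T_t,W_1,S^n)$ determines $\bH_{12}X_{2t}$ to within $\sqrt{N_1}$. Let $\lambda$ be the least nonzero singular value of $\bH_{12}$. Then $\bH_{22}X_{2t}$ lies within $\sqrt{N_1}\|\bH_{22}\|/\lambda$ of a known affine space of dimension $N_2-r_1$. Apply the Gaussian maximum-entropy bound separately along this space and orthogonally to it. Since $\E\log(1+\|\bH_{22}\|)$ and $\E|\log\lambda|$ are finite, Jensen's inequality gives
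\[
I(W_2;Y_2^n|T^n,W_1,S^n)\le n(N_2-r_1)L+O(n).
\]
Therefore
\begin{equation}\label{eq_g2}
nR_2\le H(T^n|W_1,S^n)+n(N_2-r_1)L+O(n).
\end{equation}

Fix $\epsilon>0$ and put $w(y)=(1+|y|)^{-(\kappa(p)+2\epsilon)/p}$. Split any $f\ge0$ on $\Z^{N_1}$ into the shells $2^m\le1+|y|<2^{m+1}$. Since $C(M)=O(M^{\kappa(p)+\epsilon})$, shell $m$ contributes $O(2^{-m\epsilon/p})\|f\|_p$ to the $L^p$ norm of $(wf)^*$. The sum over $m$ converges, so the hypothesis of Lemma~\ref{lem_2} holds with a constant independent of $P$.

Given $V_t$, the point $T_t$ is within $\sqrt{N_1}$ of a known translate of the range of $\bH_{12}$. Lemmas~\ref{lem_1} and~\ref{lem_2}, together with \eqref{eq_mom}, give
\[
pH(T^n|W_1,S^n)\le H(T^n|W_1)+n(\kappa(p)+2\epsilon)L+O(n).
\]
Combine this with \eqref{eq_g1} and \eqref{eq_g2}. Then let $P\to\infty$, and finally $\epsilon\to0$.

\emph{Conventions for parts (b)--(d).} Let $M\to\infty$, $\tau=\log M$, and $P=M^2\tau^{c_1}$ for a large constant $c_1$. Then $L/\log M\to1$. Call a state \emph{good} if each of the finitely many matrices and inverses used below has norm at most $\tau$. These norms are almost surely finite, and their laws do not depend on $M$. So, with probability $1-o(1)$, the state is good and $|Z_1|,|Z_2|\le\tau$.

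In a state that is not good, both transmitters send zero. In a good state, every input below has norm at most $M\tau^{O(1)}$, which is at most $\sqrt P$ for large $c_1$. In each mode we make the symbol error probability $o(1)$. We then use outer codes and headers as in the proof of Theorem~\ref{thm_2}, with rates given by \eqref{eq_fano}.

\emph{Part (b).} Use the schemes of Theorem~\ref{thm_2}. Replace $\F_q$ by a grid in $[-M,M]$ whose spacing is a large enough fixed power of $\tau$, and let the receivers round to the grid. Each symbol carries $(1-o(1))\log M$ bits. In Mode $2$, the header is $b$ rounded to multiples of $1/M$, which takes $(N_1-1+o(1))\log M$ bits. The rounding changes $\Pi_bY_1$ by only $\tau^{O(1)}$.

For part (d), note that Mode $2$ is also available in Model B with $N_2=1$. Compute $b$ from the column $\bH_{12}$. Transmitter $2$ sends $\bH_{22}^{-1}x_2$. Transmitter $1$ solves the system $\bH_{21}X_1=0$, $\Pi_b\bH_{11}X_1=x_1$, which is almost surely nonsingular.

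\emph{The Kakeya mode.} Take $M$, $k$, and $E$ from Lemma~\ref{lem_4}, with $N=N_1$ and $r=r_1$. Since $k=O(M^{r_1})$, we may pass to a subsequence on which $\log k/\log M\to\beta$ and $\log|E|/\log M\to\gamma$. These limits satisfy
\begin{equation}\label{eq_bg}
0\le\beta\le r_1,\qquad\gamma\ge0,\qquad p\beta-\gamma\ge\kappa(p)-\epsilon .
\end{equation}
Let $\Omega$ be the range of $\bH_{12}$. We add the event of Lemma~\ref{lem_4} to the definition of a good state. Let $y_0+\Omega$ be the translate that it provides, where $y_0$ is a function of the state and $|y_0|=O(M)$.

The data of transmitter $2$ is sent as $\bH_{22}^{-1}(x',x'')$, with $x'\in3\tau\Z^{r_1}$ and $x''\in\R^{N_2-r_1}$. At receiver $1$ this produces $\bA x'$, where $\bA=\bA_1$ in Model A and $\bA=\bH_{12}\bH_{22}^{-1}$ in Model B.

For each of the $k$ points of the lemma, choose a grid point $x'$ such that $y_0+\bA x'$ is within $\rho=\tau^{O(1)}$ of it. Call the chosen grid points \emph{admissible}. They have norm at most $M\tau^{O(1)}$. The $k$ points are $1$-separated, so each grid point is chosen at most $\tau^{O(1)}$ times. Hence every good state has at least $k_0=\lceil k/\tau^{c_2}\rceil$ admissible points, for a constant $c_2$.

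Codebook generation: Color the points of $3\tau\Z^{r_1}$ independently and uniformly with $Q_2=\max(1,\lfloor k_0/\tau\rfloor)$ colors. Draw a constellation of $Q_1=\max(1,\lfloor M^{N_1}/(|E|\tau^{c_3})\rfloor)$ independent uniform points of $[0,M]^{N_1}$, for a large constant $c_3$.

Encoding: The symbol of user $2$ consists of a color and an ordinary grid vector $x''$. Transmitter $2$ picks an admissible $x'$ of that color, or any admissible $x'$ if there is none. The symbol for receiver $1$ is a constellation point $v$. In case (i), $v$ carries data, and transmitter $1$ sends $v+y_0$. In the setting of part (d), $v$ carries a header, and the transmitters jointly add $\bH^{-1}(v+y_0,0)$ to their inputs. In both settings,
\[
Y_1=v+(y_0+\bA x')+Z_1,\qquad Y_2=(x',x'')+Z_2 .
\]

Decoding: Receiver $2$ rounds $Y_2$, and reads $x''$ and the color of $x'$. Receiver $1$ looks for the unique constellation point $v$ with $\mathrm{dist}(Y_1-v,E)\le\rho+\tau$.

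Analysis of probability of error: The required color is missing with probability at most $(1-1/Q_2)^{k_0}\le e^{-\tau}$. The true $v$ passes the test whenever the state is good and $|Z_1|\le\tau$. Every other constellation point is independent of $Y_1$, so it passes with probability at most $|E|\tau^{O(1)}/M^{N_1}$. For large $c_3$, the union bound is $o(1)$. Fix a coloring and a constellation with average error probability $o(1)$. The mode then delivers
\begin{equation}\label{eq_mode}
(N_1-\gamma)^+\ \text{DoF to receiver }1\qquad\text{and}\qquad N_2-r_1+\beta\ \text{DoF to receiver }2 .
\end{equation}

\emph{Part (c).} By \eqref{eq_bg} and \eqref{eq_mode}, $D(1,p)\ge N_1+p(N_2-r_1)+\kappa(p)-\epsilon$. Let $\epsilon\to0$.

\emph{Part (d).} If $\kappa(N_1)=0$, use the point $(0,N_2)$. Otherwise take $p=N_1$ and $\epsilon<\kappa(N_1)$, so that $\gamma<N_1$ by \eqref{eq_bg}. Use the Kakeya mode in one third of the slots and Mode $2$ in the rest.

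The Kakeya slots deliver $(N_1-\gamma)/3$ header DoF to receiver $1$. Mode $2$ turns header DoF into data DoF for user $1$ at the ratio one to one, up to a total of $2(N_1-1)/3$. This limit is not exceeded, because $N_1\ge2$. User $1$ is silent in the slots of Mode $2$ that are not described. Hence $\mathcal D$ contains the point
\[
d_1=\frac{N_1-\gamma}{3},\qquad d_2=N_2-\frac{1-\beta}{3}.
\]
By \eqref{eq_bg}, this point satisfies
\[
d_1+N_1d_2=N_1N_2+\frac{N_1\beta-\gamma}{3}\ge N_1N_2+\frac{\kappa(N_1)-\epsilon}{3}.\qedhere
\]
\end{proof}

\subsection{Equivalence with the Kakeya Maximal Conjecture}
\begin{Theorem}\label{thm_4}
Consider the real Gaussian channel.
\begin{enumerate}[(a)]
\item Let $r_1=r_2=1$, that is, case (ii) or Model B with $N_2=1$. Then $\mathcal D=\mathcal P$ if and only if the Kakeya maximal conjecture holds in both $\R^{N_1}$ and $\R^{N_2}$.
\item In cases (i)--(iii), $\mathcal D=\mathcal P$ holds unconditionally if $2r_i\ge N_i$ for each $i$ with $r_i\ge1$. In particular, time division achieves the DoF region of Model B whenever $N_2\le N_1\le2N_2$.
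\end{enumerate}
\end{Theorem}
\begin{proof}
Theorem~\ref{thm_3}(b) gives $\mathcal P\subseteq\mathcal D$. If $\kappa_{N_i,r_i}(N_i/r_i)=0$, then Theorem~\ref{thm_3}(a) with $p=N_i/r_i$ gives the $i$th inequality defining $\mathcal P$. If $r_2=0$, the second inequality is $d_1\le N_1$, which follows from \eqref{eq_g1}. This proves sufficiency in (a).

If the conjecture fails in $\R^{N_1}$, then $N_1\ge2$ and $\kappa_{N_1,1}(N_1)>0$. The point constructed in the proof of Theorem~\ref{thm_3}(d) then lies in $\mathcal D\setminus\mathcal P$. If it fails in $\R^{N_2}$, then $N_2\ge2$, so we are in Model A and may exchange the users. This proves (a).

For (b), it remains to show that $\kappa_{N,r}(p)=0$ for $p=N/r\le2$. This is trivial for $r=N$. For $N/2\le r<N$ we give the classical Fourier argument (cf.~\cite{falconer}).

Let $f\ge0$ be supported in $[-M,M]^N$, and put $\hat f(\xi)=\sum_yf(y)e^{-2\pi\mathrm iy\cdot\xi}$. Choose a Schwartz function $\varphi\ge0$ that is at least $1$ on the ball of radius $\sqrt N+1$, with Fourier transform supported in $|\xi|\le1/2$. Integrating $\sum_yf(y)\varphi(\cdot-y)$ over translates of $\Omega$ gives
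\[
f^*(\Omega)\le C\int_{\Omega^\perp\cap\{|\xi|\le1/2\}}|\hat f(\xi)|\,d\xi .
\]
The ball $|\xi|\le1/M$ contributes $O(M^{r-N})\|f\|_1$, which is $O(\|f\|_p)$ by H\"older's inequality.

Let $I_s(\Omega)$ be the contribution of a shell $s/2<|\xi|\le s$, and let $p'=p/(p-1)\ge p$. In polar coordinates, $\E\int_{\Omega^\perp}\psi=C\int_{\R^N}\psi(\xi)|\xi|^{-r}d\xi$ for $\psi\ge0$. The inequalities of H\"older and Hausdorff-Young therefore give
\[
\big(\E[I_s^{p'}]\big)^{1/p'}\le Cs^{(N-r)/p-r/p'}\|\hat f\|_{L^{p'}([-1/2,1/2]^N)}\le C\|f\|_p,
\]
because the exponent of $s$ equals $N/p-r=0$. There are $O(\log M)$ dyadic shells. Hence $C(M)=O((\log M)^p)$ and $\kappa_{N,r}(p)=0$.
\end{proof}

\begin{Remark}
In case (ii) with $N_1=N_2=2$, the sum DoF is exactly $8/3$. Zero forcing by both users gives $2$, and so does time division. If the receivers knew the state, Mode $2$ would need no header and would give $3$. So the state cannot be cancelled, but the joint description of the state recovers part of the loss.
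\end{Remark}
\begin{Remark}
Partial Kakeya estimates give unconditional outer bounds. Wolff~\cite{wolff} proved \eqref{eq_kmc} for $p=(N+2)/2$ and $N\ge3$. So Model B with $N_1=N\ge3$ and $N_2=1$ satisfies $d_1+\frac{N+2}{2}d_2\le N$. Conversely, by Theorem~\ref{thm_3}(c), a proof that $d_1+p(d_2-N_2+1)\le N_1$ in case (i) with $r_1=1$ would prove \eqref{eq_kmc} in $\R^{N_1}$ for that $p$.
\end{Remark}
\begin{Remark}
In Model A with interference in both directions and a cross link of rank at least two, we have proved only the outer bounds. We also do not treat rectangular direct links or complex gains.
\end{Remark}

\section{Conclusion}\label{sec_5}
For the two-user IC with state known non-causally at both transmitters, we found the exact capacity region of a class of one-sided modulo-additive channels. We also found the capacity region of three families of finite-field fading channels within a constant gap. For their real Gaussian counterparts, the DoF region is determined when every nonzero cross link has rank at least half the dimension of its receiver. With rank-one cross links, the same polygon is optimal exactly when the Kakeya maximal conjecture holds in the dimensions of the two receivers.

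\begin{thebibliography}{99}
\bibitem{hk} T.~S. Han and K.~Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{egc} A.~El Gamal and M.~H.~M. Costa, ``The capacity region of a class of deterministic interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{lg} N.~Liu and A.~J. Goldsmith, ``Capacity regions and bounds for a class of Z-interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{etw} R.~H. Etkin, D.~N.~C. Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{jf} S.~A. Jafar and M.~J. Fakhereddin, ``Degrees of freedom for the MIMO interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{hjsv} C.~Huang, S.~A. Jafar, S.~Shamai, and S.~Vishwanath, ``On degrees of freedom region of MIMO networks without channel state information at transmitters,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
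\bibitem{zg} Y.~Zhu and D.~Guo, ``The degrees of freedom of MIMO interference channels without state information at transmitters,'' arXiv:1008.5196.
\bibitem{gp} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, 1980.
\bibitem{costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, 1983.
\bibitem{zjc} L.~Zhang, J.~Jiang, and S.~Cui, ``Achievable rate regions for discrete memoryless interference channel with state information,'' arXiv preprint, June 2010.
\bibitem{zjc2} L.~Zhang, J.~Jiang, and S.~Cui, ``Interference channel with state information,'' arXiv:1104.3661.
\bibitem{dls} R.~Duan, Y.~Liang, and S.~Shamai, ``State-dependent Gaussian interference channels: Can state be fully canceled?'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{sdls} Y.~Sun, R.~Duan, Y.~Liang, and S.~Shamai, ``State-dependent interference channel with correlated states,'' arXiv:1806.00937.
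\bibitem{kop} R.~Kolte, A.~\"Ozg\"ur, and H.~Permuter, ``Multicoding schemes for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{ls} A.~Lapidoth and Y.~Steinberg, ``The multiple-access channel with causal side information: Common state,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{lw} A.~Lapidoth and L.~Wang, ``The state-dependent semideterministic broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{cc} E.~A. Carlen and D.~Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009.
\bibitem{eot} J.~S. Ellenberg, R.~Oberlin, and T.~Tao, ``The Kakeya set and maximal conjectures for algebraic varieties over finite fields,'' \emph{Mathematika}, vol.~56, 2010.
\bibitem{dvir} Z.~Dvir, ``On the size of Kakeya sets in finite fields,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.
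\bibitem{dw} Z.~Dvir and A.~Wigderson, ``Kakeya sets, new mergers, and old extractors,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{ddl} M.~Dhar, Z.~Dvir, and B.~Lund, ``Simple proofs for Furstenberg sets over finite fields,'' \emph{Discrete Analysis}, 2021.
\bibitem{egk} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{cordoba} A.~C\'ordoba, ``The Kakeya maximal function and the spherical summation multipliers,'' \emph{Amer. J. Math.}, vol.~99, 1977.
\bibitem{wz} H.~Wang and J.~Zahl, ``Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions,'' arXiv:2502.17655.
\bibitem{falconer} K.~J. Falconer, ``Continuity properties of $k$-plane integrals and Besicovitch sets,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~87, 1980.
\bibitem{wolff} T.~Wolff, ``An improved bound for Kakeya type maximal functions,'' \emph{Rev. Mat. Iberoamericana}, vol.~11, 1995.
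\end{thebibliography}
\end{document}
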